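# Is One Identity Enough for the Universality of $k$-DisGNNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks that see only pairwise distances are a common tool for learning on 3D point clouds. Li, Wang, Huang and Zhang showed that 1-round 4-DisGNN and 2-round 3-E/F-DisGNN are complete, and universal for both scalar and vector targets. We give a shorter proof of the whole theorem. One affine identity, summed over the points, shows for all three models at once that a node representation determines the cloud and the position of that node in it. The proof enumerates no mirror images, and it covers planar clouds and repeated points. Universality for vectors then follows from ridge regression and Dini's theorem, without invariant theory. The same identity gives short completeness proofs for 3-round 2-E/F-DisGNN and 1-round 3-E/F-DisGNN. We show that these smaller models are also universal for vectors, which Li et al. left open.

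## 1 Introduction

Predicting the energy or the dipole moment of a molecule means learning a function of a point cloud that respects permutations and rigid motions. A convenient approach is to run a graph neural network on the matrix of pairwise distances. Ordinary message passing loses information on this input [1]. Li et al. [2] therefore introduced $k$-DisGNNs, which pass messages between $k$-tuples of nodes, and proved that small values of $k$ give completeness and universality.

Their proof reconstructs the cloud. Distances to three anchors leave two mirror-image candidates for each point, and most of the work goes into discarding the false ones. This suggests a question: *can the theorem be proved without tracking these candidates?*

We show that it can. We first prove **completeness at every node**, by one argument for all three models. We then obtain **universality for scalars and vectors** by elementary analysis. The entire proof is Appendix A.1. Finally, in a part that the main proof does not use, we extend all three conclusions to **lower orders and fewer rounds**.

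## 2 Related Work

**Complete distance-based models.** Li et al. [2] list candidate pairs for the four faces of a tetrahedron, refine the lists twice, and remove points one at a time by a centroid argument. Two further arguments adapt this to the order-3 models.

The shortest earlier route to completeness that we know, and the work closest to ours, is the one-round theorem of Delle Rose et al. [3]. They locate each point up to reflection in a plane and fold the cloud onto one side. The sum of all pairwise distances then recognizes a supporting plane, for which folding changes nothing. The idea of combining a supporting plane with a sum of distances is theirs. They also prove that three rounds of 2-FWL are complete, and Appendix A.2 borrows their barycenter formula and their choice of an empty cone.

Hordan et al. [4] give a short proof for 3-FWL on the centered Gram matrix, an input that distance-based models do not receive. Completeness of other architectures is studied in [5, 6].

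**From completeness to universality.** Passing from a separating invariant to scalar universality is standard [4, 7], and Lemma A.4 repeats that argument. For vectors, Li et al. invoke a representation theorem of Villar et al. [8]. From [8] we take only the observation that an equivariant vector lies in the span of the inputs, which we reprove. Hordan et al. [9] prove equivariant universality for a deeper 2-FWL network with a different readout.

## 3 Preliminaries

We write $\{\!\{\cdot\}\!\}$ for multisets and fix the number of nodes $n$.

**Geometric graphs.** A geometric graph is a tuple $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$, and $d_{ij}=|x_i-x_j|$. Points may coincide. We write $x_m^c$ for $x_m$ minus the centroid, and $D(\cdot)$ for the distance matrix of an ordered tuple of points.

Graphs $X$ and $Y$ are *congruent* if an isometry maps $\{\!\{y_j\}\!\}$ onto $\{\!\{x_j\}\!\}$. Rooted graphs $(X,m)$ and $(Y,m')$ are congruent if such an isometry also maps $y_{m'}$ to $x_m$.

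**$k$-DisGNNs.** For $v\in[n]^k$, let $v[i{\leftarrow}j]$ be $v$ with its $i$-th entry replaced by $j$. The models of [2] start from $h_v^0=f_{\rm init}(D(x_{v_1},\dots,x_{v_k}))$ and update as follows:

$$
\begin{aligned}
k\text{-DisGNN:}\quad & h_v^{t+1}=f^t\Big(h_v^t,\ \big(\{\!\{h^t_{v[i\leftarrow j]}\}\!\}_{j\in[n]}\big)_{i\in[k]}\Big),\\
k\text{-F-DisGNN:}\quad & h_v^{t+1}=f^t\Big(h_v^t,\ \{\!\{(h^t_{v[i\leftarrow j]})_{i\in[k]}\}\!\}_{j\in[n]}\Big),\\
k\text{-E-DisGNN:}\quad & h_v^{t+1}=f^t\Big(h_v^t,\ \big(\{\!\{(h^t_{v[i\leftarrow j]},e^t_{v_ij})\}\!\}_{j\in[n]}\big)_{i\in[k]}\Big),
\end{aligned}
$$

where $e^t_{ij}=f_{\rm e}^t\big(d_{ij},(\{\!\{h_w^t\mid w_r=i,\ w_s=j\}\!\})_{r<s}\big)$. After $T$ rounds, the graph and node representations are

$$H=f_{\rm pool}\big(\{\!\{h_v^T\mid v\in[n]^k\}\!\}\big),\qquad h_m=f_{\rm node}\big(\{\!\{h_v^T\mid v_1=m\}\!\}\big).$$

The scalar output is $\mathrm{MLP}(H)$ and the vector output is $\sum_m\mathrm{MLP}(h_m)\,x_m^c$.

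**Injective blocks.** As in [2], we work at parameters $\theta_0$ for which every block before the final MLP is injective on the inputs it receives. All blocks are continuous. We say that a representation *determines* a quantity if equal representations, even in different graphs, give equal values of that quantity.

Such blocks exist. Encode a tuple by concatenation, and a multiset of $N$ vectors $u_i$ by the sums $\sum_i u_i^\alpha$ of all monomials of degree at most $N$ [10]. These sums give the first $N$ power sums, and hence the multiset of values, of every linear form. A linear form that is injective on the union of two different multisets tells them apart. MLP blocks approximate these polynomial blocks uniformly on compact sets, which preserves universality and the separation of any given pair.

**Standard facts.** Besides Dini's theorem, the main proof uses three facts.

1. Ordered tuples with the same distance matrix differ by an isometry. (With their first points at the origin, they have the same Gram matrix.)
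2. Every boundary point of a 3-dimensional convex polytope lies in a facet. The plane of a facet is spanned by three vertices, and the polytope lies on one side of it.
3. MLPs with a continuous non-polynomial activation are uniformly dense in the continuous functions on any compact subset of $\mathbb R^K$ [11].

## 4 Revisiting the Completeness and Universality of $k$-DisGNNs

### 4.1 One Argument for Three Models

The following is the main result of [2] (Theorems 6.4 and B.1 there).

**Theorem 4.1** (informal). *1-round 4-DisGNN and 2-round 3-E/F-DisGNN are complete, universal for scalars, and universal for vectors.*

The key insight is that a difference of two squared distances is an affine function. Put three anchors on a facet of the convex hull whose plane misses $x_m$. Moving a point of the cloud while preserving its distances to the anchors then strictly increases its distance to $x_m$. So the single number $\sum_j d_{mj}^2$ certifies that no point has moved.

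This shortens the earlier proofs in three ways.

1. **No reconstruction.** Identity (1) below replaces the candidate lists and elimination loop of [2]. It also replaces the analysis of mirror positions, the folding, and the comparison of all pairs in [3].
2. **No extra work for the root or the model.** The theorem of [3] concerns the pooled representation, whereas vector outputs depend on $h_m$. Our argument is rooted at $x_m$ from the start, and all three models compute the data it uses.
3. **No representation theorem.** We write down continuous coefficients for the vector output explicitly.

The formal statement and its proof are in Appendix A.1.

### 4.2 Lower Orders and Fewer Rounds

**Theorem 4.2.** *All three conclusions of Theorem 4.1 also hold for 3-round 2-E/F-DisGNN and 1-round 3-E/F-DisGNN.*

Li et al. deduce the first two conclusions from [3] and ask whether the third holds [2, Theorem 6.5 and Appendix B.4]. The obstacle is that $h_m$ might fail to determine the rooted graph at some nodes. We show that the nodes on the boundary of the convex hull suffice. Appendix A.2 proves all three conclusions without using any result of [3].

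## 5 Conclusions and Limitations

**Conclusions.** One affine identity accounts for the completeness of all the models above. Ridge regression turns complete node representations into universal vector outputs. For the smaller models, completeness at the boundary nodes is enough.

**Limitations.** As in [2], we assume that all pairwise distances are available. We give no useful bound on network width or on the rate of approximation. For the models of Theorem 4.2, we do not decide whether *every* node representation determines the rooted graph.

## A Proofs

### A.1 Proof of Theorem 4.1

**Theorem A.1.** *Consider 1-round 4-DisGNN, 2-round 3-E-DisGNN or 2-round 3-F-DisGNN at parameters $\theta_0$. Let $M\subset\mathbb R^{3\times n}$ be compact and let $\epsilon>0$.*

1. **(Completeness)** *For all $X,Y\in\mathbb R^{3\times n}$, we have $H(X)=H(Y)$ if and only if $X$ and $Y$ are congruent. In particular, any non-congruent pair is separated by some scalar output.*
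2. **(Universality for scalars)** *If $f:\mathbb R^{3\times n}\to\mathbb R$ is continuous and invariant under $E(3)$ and permutations, then some MLP satisfies $|f-\mathrm{MLP}(H)|\le\epsilon$ on $M$.*
3. **(Universality for vectors)** *If $f:\mathbb R^{3\times n}\to\mathbb R^3$ is continuous, $O(3)$-equivariant, and invariant under translations and permutations, then some MLP satisfies $|f-\sum_m\mathrm{MLP}(h_m)x_m^c|\le\epsilon$ on $M$.*

#### A.1.1 Proof of Completeness

**The identity.** Let $x$ be an affine combination of points $p,q_1,q_2,q_3$ in which $p$ has coefficient $\lambda$. If $|y-q_i|=|x-q_i|$ for $i=1,2,3$, then

$$|x-y|^2=\lambda\,\big(|y-p|^2-|x-p|^2\big).\tag{1}$$

Indeed, $\varphi(z)=|y-z|^2-|x-z|^2$ is affine in $z$ and vanishes at each $q_i$, so $\varphi(x)=\lambda\varphi(p)$. The four points need not be affinely independent.

Say that a quadruple $F=(p,q_1,q_2,q_3)$ *supports* $X$ if each $x_j$ is an affine combination of $F$ in which $p$ has a coefficient $\lambda_j\ge0$. The *signature* of $F$ in $X$ consists of $D(F)$ together with

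$$P_X(q_1,q_2,q_3)=\{\!\{(|x_j-q_1|,|x_j-q_2|,|x_j-q_3|)\}\!\}_{j\in[n]},\qquad s_X(p)=\sum_j|x_j-p|^2 .$$

**Lemma A.2.** *Suppose $F$ supports $X$, and $F'$ has the same signature in $Y$ as $F$ has in $X$. Then an isometry maps $F'$ to $F$ and $\{\!\{y_j\}\!\}$ onto $\{\!\{x_j\}\!\}$.*

*Proof.* Since $D(F')=D(F)$, we may move $Y$ and $F'$ so that $F'=F$. Since $P_Y=P_X$, we may renumber $Y$ so that $y_j$ and $x_j$ have the same distances to $q_1,q_2,q_3$. Put $\Delta_j=|y_j-p|^2-|x_j-p|^2$. By (1), $|x_j-y_j|^2=\lambda_j\Delta_j$. Hence $\Delta_j>0$ if $y_j\ne x_j$, and clearly $\Delta_j=0$ otherwise. But $\sum_j\Delta_j=s_Y(p)-s_X(p)=0$, so $y_j=x_j$ for all $j$. ∎

**Proposition A.3.** *For the three models of Theorem A.1, $h_m(X)=h_{m'}(Y)$ implies that $(X,m)$ and $(Y,m')$ are congruent. Likewise, $H(X)=H(Y)$ implies that $X$ and $Y$ are congruent.*

*Proof.* **Step 1: for every $m$, some $(x_m,x_a,x_b,x_c)$ supports $X$.** If $X$ lies in a plane, choose $x_a,x_b,x_c$ that affinely span $X$, with repetition if needed, and take all $\lambda_j=0$.

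Otherwise, choose $x_a,x_b,x_c$ spanning a facet plane of $\operatorname{conv}X$ that misses $x_m$. (A ray from $x_m$ through an interior point leaves the hull through such a facet.) The barycentric coordinate of $x_m$ is $0$ on this plane and $1$ at $x_m$, so it is nonnegative on the hull.

**Step 2: the models compute the signatures of all quadruples $(x_m,x_a,x_b,x_c)$.** In 4-DisGNN, $h^1_{mabc}$ determines $h^0_{mabc}$, $\{\!\{h^0_{jabc}\}\!\}_j$ and $\{\!\{h^0_{mjbc}\}\!\}_j$. These give the three parts of the signature, in order.

In both order-3 models, $h^{t+1}_{ubc}$ determines

$$h^t_{ubc}\quad\text{and}\quad\{\!\{(h^t_{jbc},d_{uj})\}\!\}_{j\in[n]},\tag{2}$$

where $d_{uj}$ is read from $e^t_{uj}$ in the E version and from $h^t_{ujc}$ in the F version. Taking $t=0$, we see that $h^1_{ubc}$ determines $D(x_u,x_b,x_c)$ and $P_X(x_u,x_b,x_c)$, and hence $s_X(x_u)$. Taking $t=1$, we see that $h^2_{mbc}$ determines $\{\!\{(h^1_{mbc},h^1_{abc},d_{ma})\}\!\}_a$. The element indexed by $a$ gives the signature of $(x_m,x_a,x_b,x_c)$.

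**Step 3.** Under either hypothesis, the signature from Step 1 therefore also belongs to a quadruple of points of $Y$. If $h_m(X)=h_{m'}(Y)$, we can take that quadruple to start with $y_{m'}$. Now apply Lemma A.2. ∎

Congruent graphs have the same $H$ by construction, so part 1 follows.

#### A.1.2 Proof of Universality for Scalars

**Lemma A.4.** *Let $Z$ be compact, and let $h:Z\to\mathbb R^K$ and $\gamma:Z\to\mathbb R$ be continuous. If $\gamma$ is constant on the fibers of $h$, then $\gamma$ is a uniform limit of functions $\mathrm{MLP}\circ h$.*

*Proof.* Write $\gamma=g\circ h$, with $g$ defined on the compact set $h(Z)$. For closed $A\subset\mathbb R$, the set $g^{-1}(A)=h(\gamma^{-1}(A))$ is compact. So $g$ is continuous, and MLPs approximate it uniformly. ∎

Part 2 follows from part 1 by taking $Z=M$, $h=H$ and $\gamma=f$.

#### A.1.3 Proof of Universality for Vectors

By translation invariance, we may assume that every $X\in M$ is centered, so that $x_m^c=x_m$. Let $S$ be the linear span of the points of $X$. The orthogonal map equal to $I$ on $S$ and $-I$ on $S^\perp$ fixes $X$, so it fixes $f(X)$. Thus $f(X)$ lies in $S$, which is the range of $C=\sum_m x_mx_m^\top$.

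For $\delta>0$, take the ridge regression coefficients

$$\gamma_\delta(X,m)=x_m^\top(C+\delta I)^{-1}f(X).\tag{3}$$

They satisfy $\sum_m\gamma_\delta(X,m)x_m=C(C+\delta I)^{-1}f(X)$. Let $\kappa_i$ be the eigenvalues of $C$, and let $f_i$ be the coordinates of $f(X)$ in a corresponding orthonormal eigenbasis. Then

$$\Big|f(X)-\sum_m\gamma_\delta(X,m)\,x_m\Big|^2=\sum_{i:\,\kappa_i>0}\Big(\frac{\delta}{\kappa_i+\delta}\Big)^2f_i^2 .\tag{4}$$

The left side is continuous in $X$, and the right side decreases to $0$ as $\delta\downarrow0$. By Dini's theorem, we can fix $\delta$ so that (4) is at most $(\epsilon/2)^2$ on all of $M$.

A congruence of centered graphs is an orthogonal map $R$. It replaces the root $x_m$, the matrix $C$ and the vector $f(X)$ by $Rx_m$, $RCR^\top$ and $Rf(X)$, so it preserves (3). By Proposition A.3, the continuous function $\gamma_\delta$ is therefore constant on the fibers of $(X,m)\mapsto h_m(X)$.

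Lemma A.4 with $Z=M\times[n]$ now approximates $\gamma_\delta$ uniformly by $\mathrm{MLP}(h_m)$. Since $\sum_m|x_m|$ is bounded on $M$, a close enough approximation changes the output by at most $\epsilon/2$. This proves part 3 and completes the proof of Theorem A.1. ∎

**Node features.** If nodes carry features $z_j$, as in [2], append $z_j$ to the $j$-th element of $P_X$. Lemma A.2 then matches points with equal features, and the rest of the proof is unchanged.

### A.2 Proof of Theorem 4.2

Here all graphs are centered. Expanding the squares gives the barycenter formulas

$$s_X(p)=n|p|^2+s_X(0),\qquad \sum_{b,c}d_{bc}^2=\sum_b s_X(x_b)=2n\,s_X(0).\tag{5}$$

Call node $m$ *outer* if $x_m\neq0$ and $x_m$ is not in the interior of $\operatorname{conv}X$ in $\mathbb R^3$. We prove two claims for each model of Theorem 4.2.

- **(i)** If $H(X)=H(Y)$, then $X$ and $Y$ are congruent.
- **(ii)** If $m$ is outer and $h_m(X)=h_{m'}(Y)$, then $(X,m)$ and $(Y,m')$ are congruent.

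Claim (i) gives completeness, and with Lemma A.4 it gives universality for scalars. To prove both claims together, we call every triple of nodes *admissible* in case (i), and only the triples that start with the root in case (ii).

#### A.2.1 Proof of Completeness for One-Round 3-E/F-DisGNN

By (2), $h^1_{abc}$ determines $D(x_a,x_b,x_c)$ and $P_X(x_a,x_b,x_c)$. Summing $d_{bc}^2$ over the admissible triples gives $s_X(0)$ by (5), which in turn gives $|x_a|$, $|x_b|$ and $|x_c|$. So the representation determines the set of signatures of $(0,x_a,x_b,x_c)$ over admissible triples.

Let $x_m$ be the root in case (ii), and any vertex of the hull in case (i). If $X$ lies in a plane, extend $x_m$ to a triple $x_m,x_b,x_c$ that affinely spans $X$. Otherwise, extend it to a triple spanning the plane of a facet that contains $x_m$. This plane misses the interior point $0$. In both cases $(0,x_m,x_b,x_c)$ supports $X$, and Lemma A.2 gives the claims. ∎

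#### A.2.2 Proof of Completeness for Three-Round 2-E/F-DisGNN

**Step 1: the available data.** In both models, $h^{t+1}_{ab}$ determines $h^t_{ab}$ and $\{\!\{(h^t_{jb},h^t_{aj})\}\!\}_j$. For the E version, this holds because $e^t_{aj}$ determines $h^t_{aj}$. Consequently:

- $h^1_{ab}$ determines $d_{ab}$, $s_X(x_a)$ and $s_X(x_b)$.
- $h^2_{ab}$ also determines $\{\!\{(s_X(x_j),d_{aj},d_{jb})\}\!\}_j$, and so, by (5), both $D(0,x_a,x_b)$ and $P_X(0,x_a,x_b)$.
- $h^3_{ab}$ determines the multiset, over $c$, of the *records* of $(a,b,c)$. A record consists of the Gram matrix of $x_a,x_b,x_c$ and the multisets $P_X(0,x_a,x_b)$, $P_X(0,x_a,x_c)$ and $P_X(0,x_c,x_b)$.

Under either hypothesis, then, $X$ and $Y$ have the same set of records of admissible triples.

**Step 2: an empty cone.** Choose a record whose Gram matrix has maximal rank. If that rank is 3, choose one whose three vectors generate a cone of least solid angle. The angle depends only on the Gram matrix.

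After applying an orthogonal map to $Y$, this record is realized in both graphs by the same vectors $p_1,p_2,p_3$. In case (ii), $p_1$ is the common root and is nonzero. Maximality of the rank therefore implies, in both cases, that these vectors span all points of both graphs.

Every point $x$ of either graph can be written as $\sum_i\lambda_ip_i$ with some $\lambda_i\le0$. If the rank is below 3, we omit a dependent vector. If the rank is 3 and all $\lambda_i>0$, then $(p_1,p_2,x)$ would be an admissible triple of rank 3 with a strictly smaller cone.

**Step 3: a nearest point.** We use the nearest-point argument familiar from the chambers of reflection groups. Cancel the points common to $X$ and $Y$, with multiplicity. The remainders $X'$ and $Y'$ are disjoint, and their three multisets $P(0,p_i,p_j)$ still agree.

Suppose the remainders are nonempty. Let $x$ minimize $Q(z)=\sum_i|z-p_i|^2$ over $X'\cup Y'$, and by symmetry assume $x\in X'$. Pick $i$ with $\lambda_i\le0$. Some $y\in Y'$ has the same distances as $x$ to $0$ and to both $p_j$ with $j\ne i$. Identity (1), with $p=p_i$, gives

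$$0<|x-y|^2=\lambda_i\big(Q(y)-Q(x)\big)\le0,$$

a contradiction. So $X$ and $Y$ are equal as multisets, which proves both claims. ∎

#### A.2.3 Proof of Universality for Vectors

Redefine $C$ as the sum of $x_mx_m^\top$ over outer nodes only. Define $\gamma_\delta$ by (3) at outer nodes, and as $0$ at all other nodes. The outer nodes include every nonzero vertex of the hull, so $C$ still has range $S$ and (4) still holds. Hence $f_\delta(X)=\sum_m\gamma_\delta(X,m)x_m$ converges pointwise to $f(X)$, and $|f_\delta|\le|f|$. The coefficients may now be discontinuous, so we use duality in place of Dini's theorem.

**The coefficients are Borel functions of $h_m$.** Let $Z=M\times[n]$ and $h(X,m)=h_m(X)$. By claim (ii), $\gamma_\delta$ is constant on every fiber of $h$ that contains an outer node. It vanishes on all other fibers. So $\gamma_\delta=g_\delta\circ h$ for a bounded function $g_\delta$ on $h(Z)$.

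The conditions $x_j\ne0$ and $x_j\in\operatorname{int}\operatorname{conv}X$ are open in $X$. They split $Z$ into finitely many locally closed, hence $\sigma$-compact, pieces on which $\gamma_\delta$ is continuous. For closed $A$, the set $g_\delta^{-1}(A)=h(\gamma_\delta^{-1}(A))$ is therefore $\sigma$-compact. Thus $g_\delta$ is Borel.

**Continuous coefficients suffice.** Let $W$ be the linear space of maps $X\mapsto\sum_m g(h_m(X))x_m$ on $M$, with $g$ continuous on $h(Z)$. Let $\nu$ be a finite $\mathbb R^3$-valued Borel measure on $M$ that annihilates $W$. The functional

$$g\longmapsto\sum_m\int_M g(h_m(X))\,x_m\cdot d\nu(X)$$

is integration against a finite signed measure on $h(Z)$, namely a sum of $n$ pushforwards. It vanishes for all continuous $g$, so that measure is zero. Taking $g=g_\delta$ gives $\int f_\delta\cdot d\nu=0$, and dominated convergence gives $\int f\cdot d\nu=0$.

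By the Hahn–Banach and Riesz representation theorems, $f$ lies in the uniform closure of $W$. Approximating the continuous function $g$ by an MLP completes the proof. ∎
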